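# P-MATRIX LINEAR COMPLEMENTARITY PROBLEMS CAPTURE SEPARABLE NONLINEAR P-MATRIX EQUATIONS AND ARE AT LEAST AS HARD AS ARRIVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known iteration bounds of *interior-point algorithms* (IPAs) for $P_*(\kappa)$-*linear complementarity problems* (LCPs) grow like a power of the handicap $\kappa$. Darvay, Illés, Povh, and Rigó asked whether $\log\kappa$ can take its place. We show that a positive answer would solve several problems that, to our knowledge, had not been reduced to such LCPs.

Our main tool concerns nondecreasing Lipschitz functions of one variable that can be evaluated in polynomial time. On a given interval, every such function is approximated to exponential accuracy by a unit lower triangular LCP of polynomial size whose slope is positive in *every* complementary basis, including those that no input reaches. It follows that P-matrix LCPs are polynomially equivalent to their nonlinear version, in which each complementarity condition is replaced by an arbitrary efficiently computable monotone curve and an approximate solution is sought.

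We give two applications. First, the rotor-routing problem ARRIVAL reduces to a P-matrix LCP. For $n$ switches and at most $T=2^m$ moves, the matrix has order $nm$ and handicap at most $7nm^2T^2$. Any exponent of $\kappa$ below $1/2$ would therefore predict the outcome of the walk in time $\mathrm{poly}(n,m)\,T^{\nu}$ with $\nu<1$. Second, approximating the value of a discounted *concurrent* stochastic game reduces to a P-matrix LCP, provided that in each state one of the players has at most two actions.

**Key words.** linear complementarity problem, P-matrix, handicap, polynomial reduction, ARRIVAL, stochastic game

**AMS subject classifications.** 90C33, 90C60, 90C51, 68Q17

## 1. Introduction

### 1.1. The linear complementarity problem

For $M\in\mathbb Q^{n\times n}$ and $q\in\mathbb Q^n$, the LCP asks for vectors $x,s$ with
$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0, \tag{LCP}$$
where the product is taken coordinatewise. If all principal minors of $M$ are positive, then $M$ is a *P-matrix*, and (LCP) has exactly one solution [5]. We call the task of finding it P-LCP. Every P-matrix is a $P_*(\kappa)$-matrix for some $\kappa$ [19], so hardness results for P-LCP also apply to sufficient LCPs.

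### 1.2. Motivation

Darvay, Illés, Povh, and Rigó [6] tested their corrector-predictor IPA on Csizmadia's matrix, which has ones on the diagonal and $-1$ below it. Its handicap is exponential in its order [7], yet their implementation needed few iterations. This led them to ask for an iteration bound containing $\log\kappa$ instead of $\kappa$. They also called for further test problems with very large handicap.

Two recent results sharpen the question. E.-Nagy and Végh [9] proved that the logarithm of the handicap of a rational sufficient matrix is polynomially bounded in its bit size. A bound in terms of $\log\kappa$ would thus give a polynomial algorithm. Ma, Végh, and Vladu [20] lowered the dependence from $\kappa$ to $\sqrt\kappa$.

How difficult should one expect further progress to be? P-LCP is not NP-hard unless NP = coNP [21]. The usual evidence of difficulty is that turn-based stochastic games reduce to it [15, 18]. For these games, however, quasipolynomial algorithms have now been announced; see [20, section 1.2]. It is therefore important to know what else P-LCP can express.

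A triangular LCP such as Csizmadia's is solved by substitution. We show that triangular LCPs are nevertheless the right building blocks. They can represent arbitrary efficiently computable monotone functions, in a way that preserves the P-property when the blocks are coupled.

### 1.3. Related work

Explicit piecewise linear systems can be written as LCPs [10], and generalized LCPs with P-matrices reduce to P-LCP [4]. The size of these reductions grows with the number of pieces. Our functions may be smooth or may have exponentially many pieces. Existence and uniqueness for separable nonlinear equations with $P_0$-matrices go back to Sandberg and Willson [24].

Efficiently computable Lipschitz functions can be approximated by small piecewise linear circuits [11]. This is not sufficient for our purpose. A circuit with $N$ nonlinear gates yields a matrix with $2^N$ principal minors, one for each assignment of states to the gates. Most assignments occur for no input, so monotonicity of the computed function says nothing about their minors. Controlling all of them is the main difficulty of this paper.

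ARRIVAL asks whether a token, moved through a directed graph by alternating switches, reaches a given vertex. It lies in NP ∩ coNP [8] and, like P-LCP, in the class UEOPL [12, 13]. The best general running time known to us is $2^{O(\sqrt n\log n)}$ [14]. Haslebacher [17] reduced it to the fixed point problem for an $\ell_1$-contraction, and Lemma 5.1 follows his idea of interpolation and discounting. Approximating the value of Shapley's concurrent games [25] is also in UEOPL [3]. We know of no earlier reduction of either problem to P-LCP, even for concurrent games with two actions per player. For turn-based games, a handicap bound analogous to Theorem 5.3 appears in [16].

Several ingredients are borrowed. Repeated folding underlies Murty's exponential examples [22] and the sawtooth networks of Telgarsky [27]. Extraction of digits by such networks is used in [28], and minimum and maximum gates are used to preserve Lipschitz constants in [1]. Factorization into maps close to the identity appears in [2]. What is new here is a construction of polynomial size that controls the slope in all gate states, together with its consequences for P-LCP.

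### 1.4. Contribution

We prove the following results.

1. Every efficiently computable, nondecreasing Lipschitz function is approximated on a given interval by a triangular LCP of polynomial size whose slopes in all bases are positive (Theorem 3.2).
2. A system of linear terms and such functions can be solved approximately by one P-LCP, provided that its Jacobian is nonsingular for all positive slopes and an error bound is given (Theorem 4.1). Both conditions hold for P-matrix problems with arbitrary efficiently computable monotone curves, which are therefore equivalent to P-LCP (Corollary 4.2).
3. ARRIVAL reduces to P-LCP. So does its generalization with many tokens and arbitrary switching sequences, if the switch counts are efficiently computable and a bound on the number of moves is given in binary (Theorems 5.2 and 5.3).
4. Approximating the value of a discounted concurrent game reduces to P-LCP if in each state some player has at most two actions (Theorem 6.1).

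These are reductions. We do not decide whether a bound in terms of $\log\kappa$ is possible.

Section 2 fixes the terminology. Section 3 constructs the triangular blocks, and section 4 couples them. Sections 5 and 6 contain the applications, and section 7 lists open questions.

## 2. P-matrices and triangular LCPs

### 2.1. P-matrices and the handicap

We write $t^+=\max\{t,0\}$ and denote the vector of ones by $e$.

**Definition 2.1** (Kojima et al. [19]). *A matrix $M$ is a $P_*(\kappa)$-matrix, $\kappa\ge0$, if for all $x$*
$$\sum_i\bigl(-x_i(Mx)_i\bigr)^+\le(1+4\kappa)\sum_i\bigl(x_i(Mx)_i\bigr)^+ .$$
*The least such $\kappa$ is the handicap of $M$.*

We use two standard facts [5]. A matrix $M$ is a P-matrix if and only if every $x\neq0$ has an index $i$ with $x_i(Mx)_i>0$. Moreover, for diagonal matrices $D,D'$,
$$\det(MD+D')=\sum_{S\subseteq\{1,\dots,n\}}\det M_{SS}\prod_{i\in S}D_{ii}\prod_{i\notin S}D'_{ii}. \tag{2.1}$$

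### 2.2. Triangular LCPs as networks

**Definition 2.2.** *A network with $N$ nodes consists of a strictly lower triangular $B\in\mathbb Q^{N\times N}$, vectors $\alpha,\beta,b\in\mathbb Q^N$, and rational numbers $\alpha_0,b_0$. On input $t\in\mathbb R$ it computes*
$$u=t\alpha+B\xi+b,\qquad \xi=u^+,\qquad F(t)=\alpha_0t+\beta^T\xi+b_0 .$$
*For a diagonal matrix $\Theta$ with entries $\theta_j\in[0,1]$, the corresponding formal slope is*
$$F_\Theta=\alpha_0+\beta^T(I-\Theta B)^{-1}\Theta\alpha .$$
*The gain of the network is $\max_\Theta|F_\Theta|$. The network is positive if $F_\Theta>0$ for all $\Theta$.*

The vector $\xi$ solves the LCP with unit lower triangular matrix $I-B$ and vector $q=-t\alpha-b$. Csizmadia's matrix is of this form. The formal slope is the derivative obtained when each relation $\xi_j=u_j^+$ is replaced by $\xi_j=\theta_ju_j$. Matrices $\Theta$ with entries $0$ and $1$ correspond to complementary bases.

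A *signal* is an affine form in $t$ and the nodes. Its formal slopes and gain are defined in the same way as those of $F$.

**Lemma 2.3.**

(a) *If $\sigma$ and $\sigma'$ are signals of gain at most $1$, then each of $|\sigma|$, $\max\{\sigma,\sigma'\}$, and $\min\{\sigma,\sigma'\}$ is obtained with one new node and has gain at most $1$.*

(b) *Formal slopes depend linearly on the signal. If a signal is used as the input of another network, then the formal slopes multiply.*

*Proof.* We have $|\sigma|=2\sigma^+-\sigma$, which multiplies the formal slope by $2\theta-1\in[-1,1]$. The signal $\max\{\sigma,\sigma'\}=\sigma+(\sigma'-\sigma)^+$ has a formal slope that is a convex combination of those of $\sigma$ and $\sigma'$. The minimum is obtained by changing signs. Part (b) is the chain rule for affine maps. ∎

Our networks are built by polynomially many additions of signals and multiplications by constants of polynomial bit size. Their coefficients therefore have polynomial bit size.

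Real functions are given by finite descriptions. They are *efficiently computable* if a fixed algorithm, given a description of $f$, a rational $t$, and an integer $k\geq1$, returns $f(t)$ to within $2^{-k}$ in time polynomial in $k$ and in the lengths of $t$ and the description. Linear interpolation of values computed by a Boolean circuit is one example. All other numerical data, including accuracies, are written in binary.

## 3. Positive networks for monotone functions

We first represent Lipschitz functions with a gain that is logarithmic in the inverse accuracy. We then turn this bound on the slopes into exact control of their sign.

### 3.1. Lipschitz functions

For $t\in[0,1]$ define the folding signals
$$y_0=t,\qquad u_i=y_{i-1}-2^{-i},\qquad y_i=|u_i|\qquad(i\ge1). \tag{3.1}$$
By induction, $y_i$ is the distance from $t$ to the odd multiples of $2^{-i}$. Hence
$$h_j:=2^{-j-1}-y_{j+1}=\operatorname{dist}(t,2^{-j}\mathbb Z)\qquad(j\ge0).$$
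By Lemma 2.3, all these signals have gain at most $1$.

**Lemma 3.1.** *Let $g:\mathbb R\to\mathbb R$ be $1$-Lipschitz and efficiently computable, let $R\ge1$ be rational, and let $m\ge1$. In time polynomial in $m$ and the input length one can construct a network $G$ of gain at most $m+1$ such that $|G-g|\le6R\,2^{-m}$ on $[-R,R]$.*

*Proof.* Rescaling the argument and the value by the same factor preserves Lipschitz constants and formal slopes. It is therefore enough to obtain the error $3\cdot2^{-m}$ on $[0,1]$.

Let $g_j$ be the linear interpolant of $g$ on $2^{-j}\mathbb Z$. On a dyadic interval $J=[a,a']$ of length $2^{-j}$ we have
$$g_{j+1}-g_j=d_Jh_j,\qquad d_J=2^{j+1}\left(g\Bigl(\frac{a+a'}2\Bigr)-\frac{g(a)+g(a')}2\right)\in[-1,1].$$
Also $|g-g_m|\le2^{-m}$.

The sums $\sum_{l=1}^{m+1}\pm2^{-l}$ run through the odd multiples of $2^{-m-1}$ in $(-1,1)$. Given $J$, we can thus compute in polynomial time signs $\sigma_{J,l}\in\{-1,1\}$ with
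$$\Bigl|d_J-\sum_{l=1}^{m+1}\sigma_{J,l}2^{-l}\Bigr|\le2^{-m}. \tag{3.2}$$

Fix $j<m$ and $l\le m+1$. We construct a signal $Y_{j,l}$ of gain at most $1$ that equals $\sigma_{J,l}h_j$ on every dyadic interval $J$ of length $2^{-j}$.

Let $t$ be an interior point of $J$. The signs $s_1,\dots,s_j$ of $u_1,\dots,u_j$ determine $J$, since by (3.1) its midpoint is $\sum_{i=1}^{j+1}2^{-i}s_1\cdots s_{i-1}$. By the standard simulation of algorithms by circuits, we can construct in polynomial time a Boolean circuit that computes $\sigma_{J,l}$ from these signs.

Feed the signals $u_1,\dots,u_j$ into this circuit. Replace AND by the minimum, OR by the maximum, NOT by a change of sign, and the Boolean constants by $\pm1$. Each input satisfies $|u_i|=y_i\ge h_j$. By induction on the gates, every wire has the correct sign and has absolute value at least $h_j$. If $Y$ is the output wire, put
$$Y_{j,l}=\max\{-h_j,\min\{h_j,Y\}\}.$$
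This equals $\sigma_{J,l}h_j$ in the interior of $J$, and it vanishes at the endpoints, where $h_j=0$. By Lemma 2.3(a), its gain is at most $1$, whatever the size of the circuit.

Choose a rational affine function $\tilde g_0$ with slope in $[-1,1]$ that is within $2^{-m}$ of $g_0$ on $[0,1]$. Set
$$G=\tilde g_0+\sum_{j=0}^{m-1}\sum_{l=1}^{m+1}2^{-l}Y_{j,l}.$$
The gain is at most $1+m$. Since $h_j\le2^{-j-1}$, inequality (3.2) gives $|G-g_m|\le2\cdot2^{-m}$, which completes the proof. ∎

### 3.2. Monotone functions

Adding $(m+2)t$ to the network of Lemma 3.1 makes it positive, but changes the function. We remove this linear term in many small stages. Each stage is a composition with a map close to the identity.

**Theorem 3.2.** *Let $f:\mathbb R\to\mathbb R$ be nondecreasing, $\Lambda$-Lipschitz, and efficiently computable. Given rational $\Lambda,R\ge1$ and $\varepsilon\in(0,1]$, one can construct in polynomial time a positive network $F$ such that $|F-f|\le\varepsilon$ on $[-R,R]$.*

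*Proof.* Dividing $f$ and $\varepsilon$ by $\Lambda$, we may assume $\Lambda=1$. We may also assume $f(0)=0$, if we obtain the error $\varepsilon/2$ and afterwards add a rational approximation of the constant.

For an integer $m\geq1$ put
$$\eta=\frac1{2(m+1)},\qquad K=2m(m+1),\qquad R'=(m+4)R,\qquad \delta=6R'2^{-m}.$$
Choose $m=O(\log(2R/\varepsilon))$ so that $(K+2)\delta\le\varepsilon/2$. For $0\le k\le K$ define
$$\tau_k=(m+2)(1-\eta)^k,\qquad f_k(t)=f(t)+\tau_kt,\qquad g_k(y)=\tau_kf_k^{-1}(y).$$
All difference quotients of $f_k$ lie in $[\tau_k,\tau_k+1]$. Hence $g_k$ is defined on $\mathbb R$, nondecreasing, and $1$-Lipschitz. Since $g_k(f_k(t))=\tau_kt$, we have
$$f_{k+1}=(\mathrm{id}-\eta g_k)\circ f_k. \tag{3.3}$$

The function $g_k$ is efficiently computable. Indeed, given $y$ and $\delta'>0$, bisection on the interval $|t|\le|y|/\tau_k$ finds a point $t$ with $|f_k(t)-y|\le\delta'$. Then $|\tau_kt-g_k(y)|\le\delta'$. The bisection takes polynomial time, as $\tau_k$ has polynomial bit size.

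By Lemma 3.1 we obtain networks $G$ and $G_k$, of gain at most $m+1$, that approximate $f$ and $g_k$ to within $\delta$ on $[-R',R']$. Define
$$F_0(t)=(m+2)t+G(t),\qquad F_{k+1}=F_k-\eta\,G_k\circ F_k .$$
The two occurrences of $F_k$ use the same nodes. The size of $F_K$ is therefore the sum of the sizes of $G,G_0,\dots,G_{K-1}$.

Every formal slope of $F_0$ is at least $1$. By Lemma 2.3(b), every formal slope of $F_{k+1}$ is a formal slope of $F_k$ multiplied by a number in
$$[1-\eta(m+1),\,1+\eta(m+1)]=[1/2,3/2].$$
Thus $F_K$ is positive.

We show by induction that $|F_k-f_k|\le(k+1)\delta$ on $[-R,R]$. This is clear for $k=0$. If it holds for some $k<K$, then $|F_k(t)|\le(m+3)R+1\le R'$. The map $\mathrm{id}-\eta g_k$ is $1$-Lipschitz, so (3.3) yields
$$|F_{k+1}(t)-f_{k+1}(t)|\le|F_k(t)-f_k(t)|+\eta\delta\le(k+2)\delta .$$
Finally, $|f_K-f|\le\tau_KR\le(m+2)e^{-m}R\le\delta$ on $[-R,R]$. Hence $|F_K-f|\le(K+2)\delta\le\varepsilon/2$. ∎

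Positivity did not depend on what the Boolean circuits compute. The assumptions on $f$ were needed only for the accuracy.

## 4. Reduction of separable equations to P-LCP

Let $C\in\mathbb Q^{n\times n}$, $E\in\mathbb Q^{n\times r}$, $A\in\mathbb Q^{r\times n}$, $a\in\mathbb Q^r$, and $q\in\mathbb Q^n$. Consider the equation
$$\Phi(z):=Cz+E\,f(Az+a)+q=0, \tag{4.1}$$
where $f$ applies the function $f_j:\mathbb R\to\mathbb R$ to the $j$th coordinate. We assume that a rational $\Lambda\ge1$ is given and that the following conditions hold.

- **A1.** Each $f_j$ is nondecreasing, $\Lambda$-Lipschitz, and efficiently computable.
- **A2.** The matrix $C+EDA$ is nonsingular for every positive diagonal matrix $D$.
- **A3.** For all $z,z'$ we have $\|z-z'\|_\infty\le\Lambda\|\Phi(z)-\Phi(z')\|_\infty$.

By A3, the continuous map $\Phi$ is injective and has a closed image. The image is also open, by invariance of domain. Thus $\Phi$ is a homeomorphism of $\mathbb R^n$, and it has a unique zero $z^*$.

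**Theorem 4.1.** *Assume* A1–A3 *and let $\varepsilon\in(0,1]$ be rational. In polynomial time one can construct an LCP with a P-matrix $\widetilde M$, together with a rational affine map that sends its solution to a point $\tilde z$ with $\|\tilde z-z^*\|_\infty\le\varepsilon$. The matrix $\widetilde M$ is the sum of a unit lower triangular matrix and a matrix of rank at most $n$.*

*Proof.* By A3, $\|z^*\|_\infty\le\Lambda\|\Phi(0)\|_\infty$. We can therefore compute $R\geq1$ such that $\|Az+a\|_\infty\le R$ on the cube $Q=\{z:\|z-z^*\|_\infty\le\varepsilon\}$.

By Theorem 3.2, construct positive networks $F_j$ that approximate $f_j$ on $[-R,R]$ to within $\varepsilon/(\Lambda(1+\|E\|_\infty))$. Let $\widetilde\Phi$ be obtained from (4.1) by replacing $f$ with $F=(F_1,\dots,F_r)$. Then $\|\Phi-\widetilde\Phi\|_\infty\le\varepsilon/\Lambda$ on $Q$.

By A3, the continuous map $z\mapsto\Phi^{-1}(\Phi(z)-\widetilde\Phi(z))$ sends $Q$ into itself. Brouwer's theorem gives a fixed point $\tilde z\in Q$, and this point is a zero of $\widetilde\Phi$.

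Collect the nodes of all the networks in one vector $\xi$. Then
$$u=UAz+B\xi+b,\qquad \xi=u^+,\qquad F(Az+a)=D_0Az+W\xi+b',$$
where $B$ is strictly lower triangular and $D_0$ is diagonal. The networks have disjoint sets of nodes. Hence, for every diagonal $\Theta$ with entries in $\{0,1\}$, the matrix
$$D_\Theta=D_0+W(I-\Theta B)^{-1}\Theta U$$
is diagonal, and its diagonal entries are formal slopes of the $F_j$. These are positive.

In particular, $J=C+ED_0A$ is nonsingular by A2. With $q'=Eb'+q$, the equation $\widetilde\Phi(z)=0$ becomes
$$z=-J^{-1}(EW\xi+q'). \tag{4.2}$$
Put $s=\xi-u$. The relation $\xi=u^+$ means that $\xi,s\ge0$ and $\xi s=0$. Substituting (4.2), we obtain
$$s=\widetilde M\xi+UAJ^{-1}q'-b,\qquad \widetilde M=I-B+UAJ^{-1}EW .$$
Thus (4.2) is a bijection between the solutions of this LCP and the zeros of $\widetilde\Phi$.

The principal minor of $\widetilde M$ on the support of $\Theta$ equals $\det(I-\Theta+\Theta\widetilde M)$. Using $\det(I-\Theta B)=1$ and $\det(I+XY)=\det(I+YX)$, we find
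$$\det(I-\Theta+\Theta\widetilde M)=\det\bigl(I+J^{-1}EW(I-\Theta B)^{-1}\Theta UA\bigr)=\frac{\det(C+ED_\Theta A)}{\det(C+ED_0A)} .$$
The positive diagonal matrices form a connected set, so by A2 the numerator and the denominator have the same sign. Hence $\widetilde M$ is a P-matrix. The LCP has a unique solution, and (4.2) sends it to $\tilde z$. ∎

Call $c:\mathbb R\to\mathbb R$ a *curve* if both $c$ and $\mathrm{id}-c$ are nondecreasing. The points $(x,s)=(c(z),c(z)-z)$ then trace a path along which $x$ never decreases and $s$ never increases. Suppose that each pair $(x_i,s_i)$ must lie on such a path and that $s=Mx+q$. This gives the equation
$$Mc(z)+z-c(z)+q=0. \tag{4.3}$$
The LCP is the case $c_i(z)=z^+$.

**Corollary 4.2.** *Approximating the solution of* (4.3) *to a given accuracy, for a P-matrix $M$ and efficiently computable curves $c_i$, reduces in polynomial time to one P-LCP. Conversely, P-LCP reduces in polynomial time to the case $c_i(z)=z^+$.*

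*Proof.* Equation (4.3) has the form (4.1), with the $2n$ functions $c_i$ and $\mathrm{id}-c_i$. The matrix in A2 is $MD+D'$ with positive diagonal $D,D'$, and it is nonsingular by (2.1).

For any $z,z'$ we have $\Phi(z)-\Phi(z')=(MD+I-D)(z-z')$ for some diagonal $D$ with entries in $[0,1]$. By (2.1), the determinant of this matrix is a convex combination of the principal minors of $M$. It is therefore at least $p^{-n}$, where $p$ is a common denominator of the entries of $M$. Cramer's rule gives A3 with
$$\Lambda=n\cdot n!\,\bigl(p(1+\max_{i,j}|M_{ij}|)\bigr)^n,$$
and Theorem 4.1 applies.

For the converse, the solution of (4.3) with $c_i(z)=z^+$ is rational and has polynomial bit size. Continued fractions recover it from a sufficiently accurate approximation. ∎

For example, the curves $c_i(z)=\bigl(z+\sqrt{z^2+4w_i}\bigr)/2$ with $w_i\ge0$ describe the conditions $x_is_i=w_i$, $x_i,s_i\geq0$. For P-matrices, approximating the solution of a weighted LCP [23], or any point of the central path, is thus no harder than solving an ordinary LCP.

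## 5. Rotor networks and ARRIVAL

### 5.1. General switching sequences

A *rotor network* has switches $1,\dots,n$ and a set of terminals. Each switch $v$ has two successors, numbered $0$ and $1$, and initially holds $b_v\in\mathbb N$ tokens. A move takes one token from a switch to one of its successors. Of the first $k$ tokens that leave $v$, exactly $c_v(k)$ go to successor $0$. Thus $c_v(0)=0$ and $c_v(k+1)-c_v(k)\in\{0,1\}$.

We are given an integer $T\geq1$ and the promise that some sequence of at most $T$ moves brings all tokens to terminals. The *outcome* is the number of tokens at each terminal after such a sequence.

Extend each $c_v$ to a curve that equals the linear interpolant of the counts on $[0,T]$. For $i\in\{0,1\}$, let $P_i\in\{0,1\}^{n\times n}$ have entry $1$ in position $(w,v)$ exactly when switch $w$ is successor $i$ of $v$. Put
$$H(z)=b+P_0c(z)+P_1(z-c(z)),\qquad \omega=1+\frac1{4T}.$$
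Assign the flows $c_v(z_v)$ and $z_v-c_v(z_v)$ to the arcs from $v$ to its successors $0$ and $1$, respectively. Let $\varphi_\tau(z)$ be the total flow into terminal $\tau$. The maps $H$ and $\varphi_\tau$ preserve the coordinatewise order and are $1$-Lipschitz in the $\ell_1$-norm.

**Lemma 5.1** (cf. [17]). *The equation $\omega z=H(z)$ has a unique solution $\bar z$. If $\|z-\bar z\|_1\le1/8$, then the outcome at each terminal $\tau$ is the integer nearest to $\varphi_\tau(z)$.*

*Proof.* Let $z^\circ_v$ count the departures from $v$ in a complete sequence of at most $T$ moves. Then $H(z^\circ)=z^\circ$ and $e^Tz^\circ\le T$, and the outcome at $\tau$ is $\varphi_\tau(z^\circ)$.

The map $H/\omega$ is a contraction of $\mathbb R^n$ that sends the box $[0,z^\circ]$ into itself. Its unique fixed point therefore satisfies $0\le\bar z\le z^\circ$. In particular, $\varphi_\tau(\bar z)\le\varphi_\tau(z^\circ)$.

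For every $z$, conservation of flow gives
$$\sum_\tau\varphi_\tau(z)=e^Tb+e^Tz-e^TH(z).$$
Consequently,
$$\sum_\tau\bigl(\varphi_\tau(z^\circ)-\varphi_\tau(\bar z)\bigr)=(\omega-1)e^T\bar z\le\frac14 .$$
All terms on the left are nonnegative. Hence $|\varphi_\tau(z)-\varphi_\tau(z^\circ)|\le1/4+1/8<1/2$. ∎

**Theorem 5.2.** *Computing the outcome of a rotor network with efficiently computable counts $c_v$, with $b$ and the bound $T$ given in binary, reduces in polynomial time to one P-LCP.*

*Proof.* Interpolate the counts linearly on $[0,\infty)$ and put $c_v=0$ on the negative axis. Write
$$\Phi(z)=\omega z-H(z)=(\omega I-P_0)c(z)+(\omega I-P_1)(z-c(z))-b .$$
This has the form (4.1), and A1 holds.

For positive diagonal $D,D'$, the matrix $(\omega I-P_0)D+(\omega I-P_1)D'$ is strictly diagonally dominant by columns. This proves A2. Since
$$\|\Phi(z)-\Phi(z')\|_1\ge(\omega-1)\|z-z'\|_1,$$
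condition A3 holds with $\Lambda=4nT$. Apply Theorem 4.1 with $\varepsilon=1/(8n)$, and then Lemma 5.1. ∎

### 5.2. Alternating switches and the handicap

For *alternating* switches, $c_v(k)=\lceil k/2\rceil$. In this case no Boolean circuits are needed, and the LCP is small and explicit.

Let $T=2^m$ with $m\ge1$, and put
$$\bar P=\tfrac12(P_0+P_1),\qquad P'=\tfrac12(P_1-P_0),\qquad V=(\omega I-\bar P)^{-1}P' .$$
Let $Z$ be the matrix of order $nm$ that acts on blocks $y_j\in\mathbb R^n$ by
$$Z(y_1,\dots,y_m)=(Vy_m,\,y_1,\dots,y_{m-1}).$$

**Theorem 5.3.** *The matrix $M=(I+Z)^{-1}(I-Z)$ is well defined. It is a P-matrix, and its handicap $\kappa$ satisfies*
$$1+4\kappa\le25\,nm^2T^2 .$$
*The outcome of the rotor network with alternating switches is obtained in polynomial time from the solution of one LCP with matrix $M$.*

*Proof.* We first prove that
$$u=Zy\quad\Longrightarrow\quad\|u\|_2^2\le25\,nm^2T^2\,\bigl\|(|y|-|u|)^+\bigr\|_2^2 . \tag{5.1}$$
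Write $y_j=\Delta_ju_j+\rho_j$, where $\Delta_j$ is diagonal with entries in $[-1,1]$ and $|\rho_j|=(|y_j|-|u_j|)^+$. Since $u_{j+1}=y_j$, we have
$$\|u_j\|_1\le\|u_1\|_1+\|\rho\|_1,\qquad y_m=\Delta u_1+\rho',$$
where $\Delta=\Delta_m\cdots\Delta_1$ and $\|\rho'\|_1\le\|\rho\|_1$. The relation $u_1=Vy_m$ becomes
$$\Bigl(\omega I-P_0\frac{I-\Delta}2-P_1\frac{I+\Delta}2\Bigr)u_1=P'\rho' .$$
Both $P'$ and the matrix subtracted from $\omega I$ have $\ell_1$ operator norm at most $1$. Hence $\|u_1\|_1\le4T\|\rho\|_1$, and $\|u_j\|_1\le5T\|\rho\|_1$ for all $j$. Summing the squares and using $\|\rho\|_1^2\le nm\|\rho\|_2^2$ proves (5.1).

If $(I+Z)y=0$, then (5.1) with $u=-y$ gives $y=0$. So $M$ is well defined.

Given any $x$, put $s=Mx$, $u=x-s$, and $y=x+s$. Then $u=Zy$ and $4xs=y^2-u^2$. Therefore
$$4\sum_i(-x_is_i)^+\le\|u\|_2^2,\qquad 4\sum_i(x_is_i)^+\ge\bigl\|(|y|-|u|)^+\bigr\|_2^2 .$$
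Together with (5.1), this proves the bound on the handicap. If $xs\le0$, then $|y|\le|u|$, so (5.1) gives $u=y=0$ and hence $x=0$. Thus $M$ is a P-matrix.

It remains to encode the network. For $z\in\mathbb R^n$ put
$$y_0=z,\qquad u_j=y_{j-1}-2^{m-j}e,\qquad y_j=|u_j|\qquad(1\le j\le m).$$
Each coordinate of $y_m$ is a $1$-Lipschitz function of the corresponding coordinate of $z$. On $[0,T]$ it is the distance to the odd integers, as in (3.1). The coordinates of $c(z)=(z+e-y_m)/2$ are therefore curves that interpolate $\lceil k/2\rceil$ linearly on $[0,T]$.

With these curves, the equation $\omega z=H(z)$ reads
$$z=V(y_m-e)+(\omega I-\bar P)^{-1}b. \tag{5.2}$$
Eliminating $z$ gives $u=Zy+a$ and $y=|u|$, where
$$a_1=(\omega I-\bar P)^{-1}b-Ve-2^{m-1}e,\qquad a_j=-2^{m-j}e\quad(j\ge2).$$
Under the substitution $u=x-s$, $y=x+s$, this is the LCP with matrix $M$ and $q=-(I+Z)^{-1}a$. Its solution gives $\bar z$ by (5.2), and Lemma 5.1 gives the outcome. ∎

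ARRIVAL is the case of one token and alternating switches, with no promise of termination. One asks whether the token reaches a prescribed destination.

**Corollary 5.4.**

(a) *ARRIVAL with $n$ switches reduces in polynomial time to a P-LCP of order at most $n(n+3)$ and handicap $2^{O(n)}$. An algorithm that solves $P_*(\kappa)$-LCPs in time polynomial in the bit size $L$ and in $\log(2+\kappa)$ would thus solve ARRIVAL in polynomial time.*

(b) *Suppose that P-LCP can be solved in time $\mathrm{poly}(L)(1+\kappa)^\gamma$ for a constant $\gamma\geq0$. Then the outcome of a network with $n$ alternating switches and a given bound of $T$ moves can be computed in time $\mathrm{poly}(n,\log T)\,T^{2\gamma}$.*

*Proof.* Turn the destination, and every vertex from which it is unreachable, into a terminal. Every remaining switch can then reach a terminal. If the token starts at a terminal, there is nothing to do.

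Consider a finite part of the walk. Let $N_d$ be the largest number of visits to a vertex at distance $d$ from the terminals. We have $N_0\le1$. A switch that is visited $k$ times is left at least $k-1$ times, so it uses each of its arcs at least $(k-2)/2$ times. Hence $N_d\le2N_{d-1}+2$, which gives $N_d<3\cdot2^d$.

The $i$th closest switch is at distance at most $i$. The walk therefore ends within $\sum_{i=1}^n3\cdot2^i<2^{n+3}$ moves. Part (a) follows from Theorem 5.3 with $m=n+3$. Part (b) follows from the same theorem after rounding $T$ up to a power of two. ∎

The exponent $\gamma=1/2$ of [20] gives the same power of $T$ as simulating the walk. Any smaller exponent would improve on it.

A P-LCP induces a unique sink orientation of a cube whose dimension is the order of the matrix [26]. Hence ARRIVAL also reduces to finding the sink of such an orientation.

## 6. Concurrent stochastic games

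In a discounted zero-sum concurrent game [25], the two players choose their actions $j$ and $l$ simultaneously in each state $i$. The maximizing row player receives $r_{ijl}$, and the next state has distribution $\pi_{ijl}$. For a discount factor $\lambda\in(0,1)$, the value vector is the fixed point of
$$\mathcal T(v)_i=\operatorname{val}\bigl(r_{ijl}+\lambda\pi_{ijl}^Tv\bigr)_{j,l}, \tag{6.1}$$
where val denotes the value of a matrix game. The map $\mathcal T$ is a $\lambda$-contraction in the maximum norm. In contrast to the turn-based case, it is not piecewise linear in general, even with two actions per player.

**Theorem 6.1.** *Consider a discounted zero-sum concurrent game with rational data in which, in every state, at least one player has at most two actions. Approximating its value vector to a given accuracy reduces in polynomial time to one P-LCP.*

*Proof.* By an affine change of the payoffs, we may assume $r_{ijl}\in[0,1-\lambda]$. For $v\in[0,1]^n$, all matrix entries in (6.1) then lie in $[0,1]$. Duplicating actions, we may assume that each player has at least two.

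*Reduction to matrices of order two.* Suppose that the row player has two actions. His mixed strategies that guarantee a prescribed payoff against one column form an interval. Finitely many intervals have a common point if they intersect pairwise. The value is therefore the minimum of the values of all $2\times2$ submatrices. If the column player has two actions, it is their maximum.

Consider a game with rows $(a,b)$ and $(c,d)$, and put
$$\psi(w)=(a-w)^+(d-w)^+-(w-b)^+(w-c)^+ .$$
If $\min\{a,d\}>\max\{b,c\}$, then the value is $w^*=(ad-bc)/(a+d-b-c)$. It lies strictly between these two numbers, and $\psi(w^*)=0$. When $w$ moves away from $w^*$, one of the two products grows by at least $(w-w^*)^2$, and the other does not grow. Hence
$$|\psi(w)|\ge(w-w^*)^2. \tag{6.2}$$
The case $\min\{b,c\}>\max\{a,d\}$ is symmetric. In all other cases there is a saddle point, and the value is $\max\{\min\{a,b\},\min\{c,d\}\}$.

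*Gates.* Fix a rational $\delta\in(0,1)$. A *gate* with inputs $a_k$ has as its output the solution $w$ of
$$\sum_kf_k(a_k-w)=0, \tag{6.3}$$
where all difference quotients of the $f_k$ lie in $[\delta,2/\delta]$ and $\sum_kf_k(0)=0$. The output lies between the smallest and the largest input. It is monotone in the inputs and commutes with adding a common constant to them. It is therefore $1$-Lipschitz in the maximum norm.

Suppose that a gate has at most $N$ inputs, all in $[0,1]$. The choice $f_k(t)=\max\{t,\delta t\}$ computes their maximum to within $N\delta$. Likewise, $f_k(t)=\min\{t,\delta t\}$ computes their minimum to within $N\delta$.

With $\ell(t)=\delta t+\ln\max\{t,\delta\}$, define a third gate $w=\mu(a,d;b,c)$ by
$$\ell(a-w)+\ell(d-w)-\ell(w-b)-\ell(w-c)=0 .$$
For inputs in $[0,1]$, consider the products
$$\max\{a-w,\delta\}\max\{d-w,\delta\}\quad\text{and}\quad\max\{w-b,\delta\}\max\{w-c,\delta\}.$$
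They are at most $1$, and their logarithms differ by at most $4\delta$. So they differ by at most $4\delta$. Each exceeds the corresponding product in $\psi(w)$ by a number in $[0,\delta]$. Thus $|\psi(w)|\le5\delta$.

We claim that the value of the $2\times2$ game is within $\sqrt{5\delta}$ of
$$\max\bigl\{\min\{a,b\},\ \min\{c,d\},\ \min\{a,d,\mu(a,d;b,c)\},\ \min\{b,c,\mu(b,c;a,d)\}\bigr\}. \tag{6.4}$$
The first two terms never exceed the value, and one of them attains it if there is a saddle point. If $\min\{a,d\}>\max\{b,c\}$, then the third term is within $\sqrt{5\delta}$ of the value by (6.2). Otherwise the third term is at most $\min\{a,d\}$, which is at most one of the first two terms. The fourth term is treated symmetrically. This proves the claim.

Use (6.4) for each $2\times2$ submatrix, take the minimum or maximum over the submatrices, and replace all minima and maxima by gates. This gives a map $\widetilde{\mathcal T}$ computed by four layers of gates. It is a $\lambda$-contraction that preserves $[0,1]^n$. On this cube it differs from $\mathcal T$ by at most $\sqrt{5\delta}+3N\delta$, where $N$ is the largest number of inputs of a gate. The two fixed points therefore differ by at most
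$$\frac{\sqrt{5\delta}+3N\delta}{1-\lambda}.$$
A number $\delta$ of polynomial bit size makes this at most half of the required accuracy.

*The equation.* Let $z$ list the outputs of all gates, and identify the outputs of the last layer with $v$. The equations (6.3), with their signs reversed, form a system (4.1). The last layer of its solution is the fixed point of $\widetilde{\mathcal T}$.

Assign a positive slope to each function in this system. The matrix in A2 is then $\Delta(I-S)$. Here $\Delta$ is diagonal and holds the sum of the slopes of each gate. The row of $S$ for a gate is a convex combination of the coefficient vectors of its inputs.

Each input is either a gate of a lower layer or a matrix entry in (6.1). The coefficients of an entry are nonnegative and sum to $\lambda$. Every chain of inputs reaches an entry within four steps. Hence $\|S\|_\infty\le1$ and $\|S^4\|_\infty\le\lambda$, so
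$$\|(I-S)^{-1}\|_\infty\le\frac4{1-\lambda}.$$
This proves A2. Taking difference quotients as the slopes, we have $\Delta\ge\delta I$. Thus A1 and A3 hold with $\Lambda=4/(\delta(1-\lambda))$, and Theorem 4.1 completes the proof. ∎

## 7. Conclusions and future research

Unit lower triangular LCPs of polynomial size can approximate any efficiently computable, nondecreasing Lipschitz function while keeping a positive slope in every basis. For P-matrices, replacing complementarity by such nonlinear relations therefore does not increase the complexity of the problem. By [9], the logarithmic dependence on the handicap proposed in [6] would give polynomial algorithms for all the problems in sections 4–6.

Several questions remain.

- The matrices of Theorem 5.3 are simple to generate from any directed graph of outdegree two, and they come with a proof of the P-property and a bound on the handicap. They are natural candidates for the test set requested in [6]. We have not studied how particular IPAs perform on them.
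- Theorem 6.1 uses a special formula for $2\times2$ games. We do not know whether it extends to arbitrary numbers of actions.
- Theorem 3.2 concerns functions of one variable. It would be interesting to decide whether fixed points of general $\ell_1$- or $\ell_\infty$-contractions, given by circuits, can be approximated by solving a P-LCP.
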